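\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Rho}{{\pmb\rho}}
\newcommand{\Tau}{{\pmb\tau}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\eps}{\epsilon}

\title[Reaction delays in a stopping game]{On Reaction Delays in a Zero-sum Stopping Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For an adapted process $(f_t)_{t=0,\dotsc,T}$ we study the stopping game $\sup_\Rho\inf_\tau P(f_{\Rho(\tau)}\geq f_\tau)$, where $\tau$ is a stopping time and the strategy $\Rho$ needs $d$ periods to react to it. The cases $d=0$ and $d=1$ are the two types of strategies of Bayraktar and Zhou. For these, the smallest value over all processes and filtrations is $1$ and $1/2$. We show that for $d=2$ it is exactly $1/u_T\sim1/\sqrt{2T}$, where $u_0=1$ and $u_{n+1}=u_n+1/u_n$. In particular their minimax identity extends to no delay $d\geq2$. Over filtrations that are conditionally atomless at each step, the smallest value for $d=2$ tends to $(3-\sqrt5)/2$ instead. For these filtrations we also find its asymptotics as $d,T\to\infty$: it behaves like $\sqrt{2/T}$, as for plain stopping times, when $d/\log d\geq\sqrt{2T}$, and it crosses over to $(\log d)/d$ for shorter delays.
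\end{abstract}
\maketitle

\section{Introduction}
Given a filtered probability space $(\Omega,\F,P,\mathbb F=(\F_t)_{t=0,\dotsc,T})$ and an adapted process $f$, consider the game
\begin{equation}\label{game}
\sup_\Rho\inf_{\tau\in\T}P\big(f_{\Rho(\tau)}\geq f_\tau\big),
\end{equation}
where $\T$ is the set of stopping times and $\Rho$ runs over some class of maps from $\T$ to $\T$. An investor has bought one American option with payoff $f$ and has sold another. Her counterparty exercises at $\tau$, and she wants her own exercise to cover his claim. This is the robust utility problem of Bayraktar and Zhou \cite[Section 3.2]{BZ}, for two identical options and the utility $1_{[0,\infty)}$.

Two classes of maps are introduced in \cite{BZ}. A strategy of Type II (the class $\bT^{ii}$) may react to the opponent's stop at once, and one of Type I (the class $\bT^i$) may react one period later. Theorem 2.1 of \cite{BZ} says that
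\begin{equation}\label{bz}
\inf_{\Rho\in\bT^{ii}}\sup_{\tau\in\T}\E[U(\Rho(\tau),\tau)]=\sup_{\Tau\in\bT^i}\inf_{\rho\in\T}\E[U(\rho,\Tau(\rho))]
\end{equation}
whenever $U(s,t)$ is bounded and $\F_{s\vee t}$-measurable. We ask how much is lost if the outer player is any slower. The game \eqref{game} isolates this question: with a strategy of Type II the investor copies her counterparty and is always covered, so every loss is due to delay.

With strategies of Type I she may already fail half of the time.

\begin{example}\label{ex1}
Let $\F_0$ be trivial, $f_0=0$, and $f_1=\dotsb=f_T=\pm1$ with equal probabilities. Take $\Rho\in\bT^i$. If $\Rho(T)=0$, let $\tau=T$. Otherwise $\Rho(0)\geq1$, and we let $\tau=0$. In both cases the claim is covered with probability $1/2$.
\end{example}

This is as bad as Type I gets, whatever the horizon. Next suppose that the investor needs two periods to react. When $T=2$ this leaves her with stopping times only.

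\begin{example}\label{ex2}
Let $T=2$, $f_0=0$, $f_1=\pm1$ and $f_2=\pm2$, with the natural filtration and
$$P(f_1=1)=\tfrac25,\qquad P(f_2=2\,|\,f_1=1)=\tfrac12,\qquad P(f_2=2\,|\,f_1=-1)=\tfrac13.$$
Every stopping time $\rho$ is beaten with probability at least $3/5$. If $\rho=0$, the counterparty waits for a positive value. If $\rho=1$ on $\{f_1=-1\}$, he takes $\tau=0$. In the remaining cases he takes $\tau=3-\rho$.
\end{example}

The numbers $1/2$ and $2/5$ begin the sequence $1/2,\ 2/5,\ 10/29,\ 290/941,\dotsc$, which decays like $1/\sqrt{2T}$. Our first theorem shows that this sequence is the exact worst case for a delay of two periods. So Type I is the slowest class that guarantees a positive probability of cover for all horizons and filtrations.

The extremal process lives on a binary tree, where a stop by the investor can be foreseen one period ahead. If every period brings continuously distributed news, she can use that news to make her stop unpredictable, and the picture changes. Our second theorem shows that a delay of two periods then guarantees $(3-\sqrt5)/2$ for every horizon, and that this constant is best possible. It also gives the worst case, with its leading constant, when both the delay $d$ and the horizon are large. There is a threshold at $d/\log d=\sqrt{2T}$. Beyond it, observing the counterparty is asymptotically worthless in the worst case.

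The identity \eqref{bz} was carried to continuous time in \cite{BZ2}, and non-zero-sum versions were studied in \cite{Zhou}, where a strategy is written as an initial plan together with a reaction. We use the same decomposition. Neither paper treats longer delays. Games with an information lag go back to the 1950s; see Scarf and Shapley \cite{SS}. The number $(3-\sqrt5)/2$ is also the value of the bomber--battleship game with a two-move lag (see \cite{Ferguson}), although we know of no link between the two problems. Delays of another kind, for a single decision maker, are considered in \cite{MGGP}.

The work closest to the payoff in \eqref{game} is the hiring duel of Immorlica et al.\ \cite{duel}, who ask how often one secretary rule can be beaten by another when the candidates arrive in random order. Our rule for Type I is the equilibrium rule of their Lemma 3. In form, our results resemble the sharp bounds of Hill and Kennedy \cite{HK} for rewards based on ranks. Those concern independent variables and one player, while here the dependence is arbitrary and the benchmark is an opponent who knows the investor's strategy. For $d\geq2$ we know of no earlier bound on \eqref{game} other than the trivial $1/(T+1)$.

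Section 2 states the results. Section 3 constructs the examples that give the upper bounds, and Section 4 proves the matching lower bounds. Section 5 describes two cases in which we do not know the sharp answer.

\section{The setup and the main results}
Fix $T\geq1$. Stopping times take values in $\{0,\dotsc,T\}$. We write $\E_t$ and $P_t$ for conditioning on $\F_t$, and relations between random variables hold almost surely.

\begin{definition}
Let $d\geq0$ be an integer. A map $\Rho:\T\to\T$ is a \emph{strategy with delay $d$}, written $\Rho\in\bT^d$, if for all $\sigma_1,\sigma_2\in\T$, at almost every $\omega$,
\begin{equation}\label{delay}
\Rho(\sigma_1)=\Rho(\sigma_2)\quad\text{or}\quad\Rho(\sigma_1)\wedge\Rho(\sigma_2)\geq(\sigma_1\wedge\sigma_2)+d.
\end{equation}
\end{definition}

\begin{definition}
The filtration is \emph{diffuse} if for every $t\geq1$ and $A\in\F_t$ there is $B\in\F_t$ with $B\subset A$ and $P_{t-1}(B)=\frac12P_{t-1}(A)$.
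\end{definition}

\begin{remark}
The classes $\bT^d$ decrease in $d$. We have $\bT^0=\bT^{ii}$ and $\bT^1=\bT^i$. For $d\geq T$ only constant maps remain, so $\bT^d=\T$. A filtration is diffuse as soon as each $\F_t$, $t\geq1$, carries a random variable $\xi_t$ with an atomless conditional law given $\F_{t-1}$: cut $A$ at a conditional median of $\xi_t$ on $A$. A Brownian filtration sampled at discrete dates is an example.
\end{remark}

For a real adapted process $f$, let
$$v_d(f):=\sup_{\Rho\in\bT^d}\inf_{\tau\in\T}P\big(f_{\Rho(\tau)}\geq f_\tau\big).$$
Let $b_{d,T}$ be the infimum of $v_d(f)$ over all filtered probability spaces with horizon $T$ and all $f$. Let $b^*_{d,T}$ be the same infimum over diffuse filtrations only.

\begin{theorem}\label{t1}
Let $u_0=1$ and $u_{n+1}=u_n+1/u_n$. For every $T\geq1$,
$$b_{0,T}=1,\qquad b_{1,T}=\frac12,\qquad b_{2,T}=\frac1{u_T},$$
and these infima are attained on finite probability spaces. For $d\geq3$ we have $1/(T+1)\leq b_{d,T}\leq1/u_T$.
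\end{theorem}

Since $u_T^2=1+2T+\sum_{n<T}u_n^{-2}$, we have $u_T\sim\sqrt{2T}$. For the second result, define for real $\alpha,n>0$
\begin{equation}\label{psi}
\psi_\alpha(n):=\begin{cases}\sqrt{2/n},&\alpha^2n\leq1/2,\\[1mm]
\dfrac{\alpha}{1-\frac12e^{1/2-\alpha^2n}},&\alpha^2n\geq1/2.\end{cases}
\end{equation}

\begin{theorem}\label{t2}
\textup{(i)} For every $T\geq1$,
$$\frac{3-\sqrt5}2\leq b^*_{2,T}\leq\frac{3-\sqrt5}2+\frac1T.$$
\textup{(ii)} As $d\wedge T\to\infty$, with no restriction on the relative size of $d$ and $T$,
$$b^*_{d,T}\sim\psi_{(\log d)/d}(T).$$
In particular $b^*_{d,T}\sim\sqrt{2/T}$ if $d/\log d\geq\sqrt{2T}$, which includes the case of stopping times, and $b^*_{d,T}\sim(\log d)/d$ if $d/\log d=o(\sqrt T)$.
\end{theorem}

We now convert the game into one between stopping times. Let $d\geq1$, and put
$$\theta_s:=\max\{t\geq s:f_t\geq f_s\},\qquad a_t:=P_t(\theta_t=t),$$
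$$H(t,s):=\{f_t\geq f_s\}\cup\{t\wedge\theta_s\geq s+d\}.$$
Thus $\theta_s$ is the last date at which a claim made at $s$ can be covered, and $a_t$ is the chance that $f_t$ exceeds all later values. The event $H(t,s)$ says that an investor who planned to stop at $t$ manages to cover a claim made at $s$.

Let $\R$ be the set of randomized stopping times, that is, of adapted processes $x\geq0$ with $\sum_tx_t=1$. We identify $\rho\in\T$ with $(1_{\{\rho=t\}})_t$. For $x,y\in\R$ let
$$J(x,y):=\E\Big[\sum_{s<t}x_ty_s1_{H(t,s)}+\sum_{s\geq t}x_ty_sa_t\Big],$$
where both sums are over pairs $(s,t)$.

\begin{lemma}\label{red}
For $d\geq1$,
$$v_d(f)=\sup_{\rho\in\T}\inf_{\tau\in\T}P(H(\rho,\tau))\geq\sup_{\rho\in\T}\inf_{\tau\in\T}J(\rho,\tau),$$
with equality throughout if $f_0,\dotsc,f_T$ are distinct.
\end{lemma}
\begin{proof}
Given $\Rho\in\bT^d$, let $\rho=\Rho(T)$. By \eqref{delay}, either $\Rho(\tau)=\rho$ or both are at least $\tau+d$. Hence $\{f_{\Rho(\tau)}\geq f_\tau\}\subset H(\rho,\tau)$. Conversely, given $\rho$, define the stopping time
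\begin{equation}\label{strat}
\Rho(\tau):=\begin{cases}\rho,&\rho<\tau+d,\\ \inf\{t\geq\tau+d:f_t\geq f_\tau\}\wedge T,&\rho\geq\tau+d.\end{cases}
\end{equation}
The first alternative of \eqref{delay} holds where $\rho<(\sigma_1\wedge\sigma_2)+d$, and the second holds elsewhere. Also $\{f_{\Rho(\tau)}\geq f_\tau\}=H(\rho,\tau)$. This proves the first equality.

Since $\{\tau\geq\rho\}\in\F_\rho$,
$$J(\rho,\tau)=P\big(\{\tau<\rho\}\cap H(\rho,\tau)\big)+P(\tau\geq\rho,\ \theta_\rho=\rho)\leq P(H(\rho,\tau)).$$
Let $\tau'=\tau$ on $\{\tau<\rho\}$ and $\tau'=\inf\{t>\rho:f_t>f_\rho\}\wedge T$ elsewhere. If the values of $f$ are distinct, then $P(H(\rho,\tau'))=J(\rho,\tau)$.
\end{proof}

We shall evaluate $J$ from both sides. First fix $x\in\R$ and write $x_t=h_t\prod_{j<t}(1-h_j)$, where the \emph{stopping rates} $h_t\in[0,1]$ are adapted and $h_T=1$. Stopping times are obtained from rates in $\{0,1\}$. Define backwards in $t$, for $s<t$,
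\begin{equation}\label{rec}
\begin{aligned}
Q^s_t&:=h_tP_t(H(t,s))+(1-h_t)\E_tQ^s_{t+1},\\
W_t&:=h_ta_t+(1-h_t)C_t,\qquad C_t:=\min\{\E_tQ^t_{t+1},\ \E_tW_{t+1}\},
\end{aligned}
\end{equation}
where terms containing $1-h_T$ are zero. The two entries of $C_t$ are the counterparty's options when the investor has not stopped: to exercise now, or to wait. Minimizing $J(x,\cdot)$ is an ordinary stopping problem. By backward induction its value process is $\sum_{j<t}x_ja_j+W_t\prod_{j<t}(1-h_j)$, so
\begin{equation}\label{snell}
\inf_{\tau\in\T}J(x,\tau)=\inf_{y\in\R}J(x,y)=\E W_0.
\end{equation}
For $t\geq s+d$ we have $H(t,s)=\{\theta_s\geq s+d\}$, and therefore
\begin{equation}\label{late}
Q^s_t=P_t(\theta_s\geq s+d),\qquad t\geq s+d.
\end{equation}

Next fix $y\in\R$, and let
\begin{equation}\label{mq}
q_t:=1-\sum_{s<t}y_s,\qquad m_t:=\sum_{s<t}y_s1_{\{f_s\leq f_t\}},\qquad \ell:=\E\sum_sy_s1_{\{\theta_s\geq s+d\}}.
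\end{equation}
The definition of $J$ gives, for every $\rho\in\T$,
\begin{equation}\label{sandwich}
\E[m_\rho+q_\rho a_\rho]\leq J(\rho,y)\leq\E[m_\rho+q_\rho a_\rho]+\ell,\qquad\text{and}\qquad J(T,y)\geq\ell.
\end{equation}

The following corollary relates the theorems to \cite{BZ}. Part (i) shows that no delay for the opponent restores \eqref{bz} once $d\geq2$. Part (ii) extends the bounds to two different options and to bounded utilities.

\begin{corollary}
\textup{(i)} For $T\geq2$ there is a process $f$ such that, for all $d\geq2$ and $d'\geq0$,
$$\sup_{\Rho\in\bT^d}\inf_{\tau\in\T}P\big(f_{\Rho(\tau)}\geq f_\tau\big)\leq\frac1{u_T}<\frac12\leq\inf_{\Tau\in\bT^{d'}}\sup_{\rho\in\T}P\big(f_\rho\geq f_{\Tau(\rho)}\big).$$
\textup{(ii)} Let $d\geq1$, and let $\U:\mathbb R\to[0,1]$ be nondecreasing with $\U(-\infty)=0$. Call a pair $(f,g)$ of adapted processes \emph{hedged} if some $\Rho_0\in\bT^0$ satisfies $f_{\Rho_0(\tau)}\geq g_\tau$ for all $\tau\in\T$. The infimum of
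$$\sup_{\Rho\in\bT^d}\inf_{\tau\in\T}\E\,\U\big(f_{\Rho(\tau)}-g_\tau\big)$$
over all filtered spaces and hedged pairs lies between $\U(0)\,b_{d,T}$ and $b_{d,T}$. The same holds for diffuse filtrations, with $b^*_{d,T}$.
\end{corollary}
\begin{proof}
(i) Let $f$ attain $b_{2,T}$. The right side is smallest for $d'=0$. By \eqref{bz} with $U(s,t)=1_{\{f_t\geq f_s\}}$, it then equals $v_1(f)\geq1/2$.

(ii) The pair $(\kappa f,\kappa f)$ is hedged for every $\kappa>0$. If $\Delta$ is the least positive difference between two values of $f$ (infinite if there is none), then $\U(\kappa f_t-\kappa f_s)\leq1_{\{f_t\geq f_s\}}+\U(-\kappa\Delta)$. Letting $\kappa\to\infty$ gives the upper bound.

Now let $(f,g)$ be hedged and $\rho_0=\Rho_0(T)$. By \eqref{delay}, $\Rho_0(t)=\rho_0$ on $\{t>\rho_0\}$ and $\Rho_0(t)\geq t$ on $\{t\leq\rho_0\}$. Let $\tilde f_t$ equal $g_t$, $f_t\vee g_t$ or $-\infty$ according as $t<\rho_0$, $t=\rho_0$ or $t>\rho_0$. (The value $-\infty$ is harmless, because only the order matters.) Then $g_\tau\leq\tilde f_{\tau\wedge\rho_0}$ and $\max_{j\geq t}f_j\geq\tilde f_t$. Take a strategy $\Rho$ of the form \eqref{strat} for $\tilde f$. Given $\tau$, put $\tilde\rho=\Rho(\tau\wedge\rho_0)$ and stop at the first $j\geq\tilde\rho$ with $f_j\geq\tilde f_{\tilde\rho}$. This rule satisfies \eqref{delay}, because $\Rho$ does and \eqref{strat} is defined pathwise. It covers $g_\tau$ whenever $\tilde f_{\tilde\rho}\geq\tilde f_{\tau\wedge\rho_0}$. The value for $(f,g)$ is therefore at least $\U(0)v_d(\tilde f)$.
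\end{proof}

\section{Examples}
The three examples below give the upper bounds in the two theorems. In each of them the values of $f$ are distinct, so equality holds in Lemma \ref{red}.

\subsection{Slow descents}\label{s31}
Put $w_n:=1/u_n$ and, for $n\geq1$, $k_n:=1/(u_n-1)$. For $n\geq1$ we have $w_n\leq1/2$, $k_n\leq k_1=1$, and
\begin{equation}\label{kw}
k_n(1-w_n)=w_n,\qquad \frac1{k_{n+1}}=\frac1{k_n}+w_n.
\end{equation}
We define $f$ together with an auxiliary process $r$ with values in $[0,1)$. Let $f_0=0$ and $r_0=1-w_T$. At time $t<T$, put $n=T-t$ and $p_t=k_nr_t$, and let
$$(f_{t+1},r_{t+1})=\begin{cases}\big(t+1,\ 1-w_{n-1}\big)&\text{with probability }p_t\quad\text{(up)},\\[1mm]
\Big(-(t+1),\ \dfrac{r_t-p_t}{1-p_t}\Big)&\text{with probability }1-p_t\quad\text{(down)}.\end{cases}$$
The filtration is generated by $f$. For $T=2$ this is Example \ref{ex2}.

We have $r_T=0$, and backward induction shows that $r_t$ is the conditional probability of a further up move. An up move exceeds all earlier values and a down move is below all of them. Hence $a_t=1-r_t$.

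Let $d=2$ and take any rates in $\{0,1\}$. We show by backward induction that
\begin{equation}\label{Cup}
C_t\leq k_nr_t,\qquad n=T-t\geq1.
\end{equation}
Fix an atom of $\F_t$. If $h_{t+1}=1$ after a down move, which is always so for $n=1$, then $C_t\leq\E_tQ^t_{t+1}\leq p_t=k_nr_t$. Otherwise $W_{t+1}\leq k_{n-1}r_{t+1}$ after a down move, while after an up move $W_{t+1}\leq a_{t+1}\vee C_{t+1}\leq w_{n-1}$. By \eqref{kw},
$$C_t\leq\E_tW_{t+1}\leq p_tw_{n-1}+k_{n-1}(r_t-p_t)=k_{n-1}(1-w_{n-1}k_n)r_t=k_nr_t.$$
This proves \eqref{Cup}. Thus $W_0\leq a_0\vee C_0\leq w_T$, and \eqref{snell} gives
\begin{equation}\label{up1}
v_2(f)\leq1/u_T.
\end{equation}

\subsection{A ladder with a constant crash rate}\label{s32}
Let $\xi_1,\dotsc,\xi_T$ be independent and uniform on $[0,1]$, and let $\F_t=\sigma(\xi_1,\dotsc,\xi_t)$. This filtration is diffuse. Given constants $\lambda_0,\dotsc,\lambda_{T-1}\in[0,1]$, let $f_0=0$ and
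$$f_{t+1}=\begin{cases}f_t-T,&\xi_{t+1}\leq\lambda_t\quad\text{(a crash)},\\ f_t+1,&\text{otherwise}.\end{cases}$$
For $s<t$ we have $f_t>f_s$ if there is no crash in between, and $f_t<f_s$ if there is one. In particular $a_t=\lambda_t$ for $t<T$.

Let $\gamma_d\in(0,1)$ solve $\gamma=(1-\gamma)^d$, and take $\lambda_t\equiv\gamma_d$. For $\rho\in\T$ and a constant $s<T$,
\begin{align*}
J(\rho,s)&\leq\gamma_dP(\rho\leq s)+P(s<\rho<s+d)+P(\rho>s,\ \theta_s\geq s+d)\\
&\leq\gamma_d+P(s<\rho<s+d).
\end{align*}
Averaging over $s=0,\dotsc,T-1$, we get
\begin{equation}\label{up2}
b^*_{d,T}\leq\gamma_d+\frac{d-1}T.
\end{equation}

\subsection{A ladder with an increasing crash rate}\label{s33}
For $\alpha>0$ and $\beta\geq\alpha$, let
$$\phi(\beta):=\max_{\lambda\geq\alpha}\lambda(\beta-\lambda)=\begin{cases}\beta^2/4,&\beta\geq2\alpha,\\ \alpha(\beta-\alpha),&\beta\leq2\alpha.\end{cases}$$

\begin{lemma}\label{lpsi}
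The function $\psi=\psi_\alpha$ is decreasing and larger than $\alpha$. For $n>0$ and $\kappa\geq1$,
\begin{gather}
\psi(n)\big(1-\phi(\psi(n))\big)\leq\psi(n+1)\leq\psi(n)\big(1-\phi(\psi(n+1))\big),\label{step}\\
\psi(\kappa n)\geq\psi(n)/\sqrt\kappa,\qquad\psi_{\alpha/\kappa}(n)\geq\psi_\alpha(n)/\kappa.\label{scale}
\end{gather}
\end{lemma}
\begin{proof}
The first sentence is clear from \eqref{psi}, and differentiation gives $\psi'=-\psi\,\phi(\psi)$. Since $\phi(\beta)/\beta^2$ is nondecreasing in $\beta$, the derivative $(\psi^{-2})'=2\phi(\psi)/\psi^2$ is nonincreasing. So $\psi^{-2}$ is concave. As it vanishes at $0+$, the first part of \eqref{scale} follows. Its square root $1/\psi$ is concave too, whence
$$\frac{\phi(\psi(n+1))}{\psi(n+1)}\leq\frac1{\psi(n+1)}-\frac1{\psi(n)}\leq\frac{\phi(\psi(n))}{\psi(n)}.$$
This implies \eqref{step}. Finally, $\psi_{\alpha/\kappa}(n)=\psi_\alpha(n/\kappa^2)/\kappa\geq\psi_\alpha(n)/\kappa$.
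\end{proof}

Let $d\geq2$, $\alpha=(\log d)/d\leq1/2$ and $\beta_t=\psi_\alpha(T-t+2)$, so that $\beta_T=1$. Take the ladder of Section \ref{s32} with
$$\lambda_t=\max\{\alpha,\beta_{t+1}/2\},\qquad\text{and put}\qquad\mu_t=\beta_{t+1}-\lambda_t.$$
Then $\lambda_t\mu_t=\phi(\beta_{t+1})$, and $\mu_t\in[0,1/2]$ is nondecreasing in $t$.

With the notation \eqref{mq} and $N_t=m_t+q_t$, define $y$ recursively by $y_t=\mu_tN_t-m_t$ for $t<T$ and $y_T=q_T$. Then $q_{t+1}=(1-\mu_t)N_t$, and $m_{t+1}$ is $0$ after a crash and $\mu_tN_t$ otherwise. By induction $m_t\leq\mu_tN_t$ for $t<T$, so $y\in\R$. Moreover $\E_tN_{t+1}=(1-\phi(\beta_{t+1}))N_t$, so $\beta_tN_t$ is a supermartingale by \eqref{step}. For $t<T$, using $\beta_{t+1}\leq1$ and \eqref{step} again,
$$m_t+q_ta_t=\lambda_tN_t+(1-\lambda_t)m_t\leq\big(\beta_{t+1}-\phi(\beta_{t+1})\big)N_t\leq\beta_tN_t,$$
and $m_T+q_Ta_T=\beta_TN_T$. Hence $\E[m_\rho+q_\rho a_\rho]\leq\beta_0$ for all $\rho\in\T$. Since $\ell\leq(1-\alpha)^d\leq1/d$, we conclude from \eqref{snell} and \eqref{sandwich} that
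\begin{equation}\label{up3}
b^*_{d,T}\leq\psi_\alpha(T)+\frac1d\leq\Big(1+\frac1{\log d}\Big)\psi_{(\log d)/d}(T).
\end{equation}

\section{Proof of Theorems \ref{t1} and \ref{t2}}
It remains to prove the lower bounds. In the first two lemmas the filtration is arbitrary.

\begin{lemma}\label{l1}
$v_1(f)\geq1/2$.
\end{lemma}
\begin{proof}
By \eqref{late}, $\E_tQ^t_{t+1}=1-a_t$. With $h_t=1_{\{a_t\geq1/2\}}$, backward induction in \eqref{rec} gives $W_t\geq1/2$.
\end{proof}

For $d=2$ and $t<T$, write $\pi=P_{t+1}(\theta_t\geq t+2)$ and $G_1=\{f_{t+1}\geq f_t\}$. By \eqref{late} and the definition of $\theta$,
\begin{gather}
Q^t_{t+1}=h_{t+1}1_{G_1}+(1-h_{t+1})\pi,\qquad 1-a_t=\E_t\big[1_{G_1}+\pi1_{G_1^c}\big],\label{two}\\
\pi\geq1-a_{t+1}\ \text{ on }G_1,\qquad\pi\leq1-a_{t+1}\ \text{ on }G_1^c.\label{pi}
\end{gather}

\begin{lemma}\label{l2}
$v_2(f)\geq1/u_T$.
\end{lemma}
\begin{proof}
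We choose $h_T,h_{T-1},\dotsc,h_1\in\{0,1\}$ in this order so that
\begin{equation}\label{Clow}
C_t\geq\min\{w_{T-t},\ k_{T-t}(1-a_t)\},\qquad t<T.
\end{equation}
Note that $C_t$ depends only on $h_{t+1},\dotsc,h_T$. Once \eqref{Clow} holds for $t=0$, the choice $h_0=1_{\{a_0>w_T\}}$ gives $W_0\geq w_T$ by \eqref{kw}, and the lemma follows from \eqref{snell} and Lemma \ref{red}.

We have $C_{T-1}=1-a_{T-1}$, so \eqref{Clow} holds for $t=T-1$. Suppose that it holds at $t+1\leq T-1$. Write $u,w,k$ for the constants with index $T-t-1$ and $u',w',k'$ for those with index $T-t$. Let
$$c=\min\{w',k'(1-a_t)\},\qquad G_2=G_1^c\cap\{a_{t+1}\leq w\},\qquad G_3=G_1^c\cap\{a_{t+1}>w\},$$
$$p_i=P_t(G_i),\qquad A_i=\E_t[a_{t+1}1_{G_i}],\qquad\pi_i=\E_t[\pi1_{G_i}].$$
By \eqref{two} and \eqref{pi}, $1-a_t=p_1+\pi_2+\pi_3$ and $\pi_3\leq p_3-A_3$. The induction hypothesis says that $C_{t+1}\geq w$ where $a_{t+1}\leq w$, and that $C_{t+1}\geq k(1-a_{t+1})$ elsewhere. Three choices of the set $\{h_{t+1}=1\}$ then give the following lower bounds.
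$$\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
&\{h_{t+1}=1\}&\E_tQ^t_{t+1}\geq&\E_tW_{t+1}\geq\\ \hline
\text{(a)}&G_1\cup G_3&p_1+\pi_2&A_1+wp_2+A_3\\
\text{(b)}&\{a_{t+1}>w\}&p_1-A_1&w\\
\text{(c)}&G_1\cap\{a_{t+1}>w\}&1-a_t-\min\{A_1,wp_1\}&w(p_1+p_2)+k(p_3-A_3)
\end{array}$$
All these bounds are $\F_t$-measurable. It therefore suffices to show that, at each $\omega$, some row has both bounds at least $c$.

Suppose first that $p_1+\pi_2\leq c$. Since $w\leq1/2$ and $k\leq1$, both bounds in row (c) are at least
$$w(p_1+\pi_2)+k\pi_3=k(1-a_t)-kw(p_1+\pi_2)\geq kc\Big(\frac1{k'}-w\Big)=c,$$
where we used \eqref{kw}.

Suppose next that $p_1+\pi_2>c$ and that neither row (a) nor row (b) works. As $w\geq c$, this means that
\begin{equation}\label{fail}
A_1+wp_2+A_3<c\qquad\text{and}\qquad p_1<A_1+c.
\end{equation}
We check row (c) again. By \eqref{kw}, \eqref{fail} and $c\leq w'$, its second bound equals
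$$k\big(1-A_3-wp_1-wp_2\big)\geq k(1-c-wc)\geq kc\,(u'-1-w)=c.$$
For its first bound, note that $a_t\leq p_2+p_3$ and $A_3\geq wp_3$, so \eqref{fail} gives $A_1<c-wa_t$. Using $1\geq cu'$ and $1-a_t\geq c(u'-1)$, we obtain
$$1-a_t-A_1\geq w+(1-w)(1-a_t)-c\geq c\,(u'+w-2)=c\Big(u+\frac2u-2\Big)\geq c,$$
because $u\geq2$. This proves \eqref{Clow} at $t$.
\end{proof}

From now on the filtration is diffuse. The next lemma is an approximate purification in the manner of Dvoretzky, Wald and Wolfowitz \cite{DWW}. We also use the minimax theorem \cite{Sion} in the following form: $\sup\inf=\inf\sup$ for a separately continuous bilinear function on a product of compact convex sets.

\begin{lemma}\label{l3}
For $d\geq1$,
$$v_d(f)\geq\sup_{x\in\R}\inf_{y\in\R}J(x,y)\geq\inf_{y\in\R}\sup_{\rho\in\T}J(\rho,y).$$
\end{lemma}
\begin{proof}
The set $\R$ is convex and weakly compact in $L^2(P;\mathbb R^{T+1})$, and $J$ is bilinear and separately weakly continuous on it. This gives the second inequality.

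For the first, take rates $h$, a number $\eps>0$ and $1\leq t<T$. Each of the finitely many variables $W_t$ and $Q^s_t$, $s<t$, has the form $Y+h_tX$, where $X$ and $Y$ are $\F_t$-measurable, do not involve $h_t$, and $|X|\leq1$. Partition $\Omega$ into finitely many sets $A\in\F_t$ on which every such $X$ is within $\eps$ of a constant and $h_t$ is within $\eps$ of a dyadic rational $c_A\in[0,1]$. Repeated halving gives $B_A\in\F_t$ with $B_A\subset A$ and $P_{t-1}(B_A)=c_AP_{t-1}(A)$. Replacing $h_t$ by the indicator of $\bigcup_AB_A$ changes $\E_{t-1}W_t$ and each $\E_{t-1}Q^s_t$ by at most $2\eps$. By \eqref{rec}, it changes $W_0$ by at most $2\eps$.

Do this for $t=T-1,\dotsc,1$, and then put $h_0=1_{\{a_0\geq C_0\}}$, which does not decrease $W_0$. We obtain a stopping time and lose at most $2T\eps$. Now apply \eqref{snell} and Lemma \ref{red}.
\end{proof}

\begin{lemma}\label{l4}
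$v_2(f)\geq\gamma:=(3-\sqrt5)/2$.
\end{lemma}
\begin{proof}
Note that $(1-\gamma)^2=\gamma$. For $t<T$, let $h_t=0$ if $a_t\leq\gamma$. If $a_t>\gamma$, let $h_t=\gamma$ when $t\geq1$ and $f_t<f_{t-1}$, and $h_t=1$ otherwise. By \eqref{two} and \eqref{pi}, $Q^t_{t+1}\geq1-\gamma$ on $G_1$ and $Q^t_{t+1}\geq(1-\gamma)\pi$ on $G_1^c$. (For $t+1=T$ we have $\pi=0$.) Hence
$$\E_tQ^t_{t+1}\geq(1-\gamma)(1-a_t).$$
We have $W_T=1$. Suppose that $W_{t+1}\geq\gamma$. Where $h_t=0$ we get $W_t=C_t\geq\gamma$, and where $h_t=1$ we get $W_t=a_t>\gamma$. Where $h_t=\gamma$,
$$W_t\geq\gamma a_t+(1-\gamma)^2(1-a_t)=\gamma.$$
So $W_0\geq\gamma$, and Lemma \ref{l3} applies.
\end{proof}

The last lemma rests on the following idea. Every claim eventually passes the last date at which it can be covered. At time $t$, earlier claims do so at a rate of at most $a_tm_t$, and this product is small as long as stopping is unattractive to the investor. We keep the account with the Az\'ema supermartingale of that last date.

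\begin{lemma}\label{l5}
$\liminf_{d\wedge T\to\infty}b^*_{d,T}/\psi_{(\log d)/d}(T)\geq1$.
\end{lemma}
\begin{proof}
Fix $\eps\in(0,1/2)$. All limits below are for $d\wedge T\to\infty$, and they are uniform in the filtration, in $f$ and in $y$. Let
$$\alpha=(1-2\eps)\frac{\log d}d,\qquad\bar\alpha=(1-\eps)\frac{\log d}d,\qquad\beta_t=\psi_\alpha\big((1+\eps)T-t\big),$$
and let $\phi$ correspond to this $\alpha$. The sequence $\beta_t$ increases, and \eqref{scale} gives
\begin{equation}\label{beta}
\beta_0\geq\frac{1-2\eps}{\sqrt{1+\eps}}\,\psi_{(\log d)/d}(T),\qquad\beta_T\leq\beta_0\sqrt{1+1/\eps}.
\end{equation}
Also $\beta_T\leq\max\{\sqrt{2/(\eps T)},2\alpha\}\to0$, so we may assume that $\beta_T\leq1$.

Take $y\in\R$ and let $z=\sup_{\rho\in\T}J(\rho,y)$. By Lemma \ref{l3} and \eqref{beta}, it is enough to prove that $z\geq(1-o(1))\beta_0$. We may assume that $z\leq\beta_0$. Let
$$\sigma=\min\{t:m_t+q_ta_t\geq\beta_tq_t\}.$$
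Then $\sigma\leq T$, because $a_T=1$. By \eqref{sandwich}, $\E[\beta_\sigma q_\sigma]\leq z$. Moreover
\begin{equation}\label{before}
q_t>0\quad\text{and}\quad a_t+\frac{m_t}{q_t}<\beta_t\qquad\text{on }\{t<\sigma\}.
\end{equation}

\emph{Step 1: few earlier claims can still be covered at $\sigma$.} Let $X=\sum_{s<\sigma}y_s1_{\{\theta_s\geq\sigma\}}$. If $j$ maximizes $f$ over $\{\sigma,\dotsc,T\}$, then $X\leq m_j$. Stopping when $m$ first reaches a level $c>0$ and using \eqref{sandwich}, we get $P(\max_tm_t\geq c)\leq z/c$. Therefore
\begin{equation}\label{X}
\E X\leq\int_0^1\min\Big\{1,\frac{\beta_0}c\Big\}\,dc=\beta_0\Big(1+\log\frac1{\beta_0}\Big)=:\delta,
\end{equation}
and $\delta\to0$. By \eqref{sandwich} we also have $\ell\leq z\leq\delta$.

\emph{Step 2: heavy claims are negligible.} For $s\leq t$, the event $\{\theta_s=t\}$ is contained in $\{f_s\leq f_t,\ \theta_t=t\}$. Thus
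\begin{equation}\label{haz}
P_t(\theta_s=t)\leq a_t1_{\{f_s\leq f_t\}}.
\end{equation}
For $s<t$, call $s$ \emph{heavy at $t$} if
$$\beta_t\leq2\alpha\qquad\text{and}\qquad\sum_{j<t}y_j1_{\{f_j\leq f_s\}}>(\beta_t-\alpha)q_t,$$
and \emph{light at $t$} otherwise. Let the stopping time $\nu_s$ be the first $t>s$ at which $s$ is heavy, or $\infty$ if there is none. We claim that
\begin{equation}\label{eta}
\eta:=\E\sum_sy_s1_{\{\nu_s<\sigma,\ \nu_s\leq\theta_s\}}\to0.
\end{equation}
If $\beta_0>2\alpha$, then $\eta=0$. So assume that $\beta_0\leq2\alpha$, in which case $\delta=O((\log d)^2/d)$.

Fix $s$, write $\nu=\nu_s$ and $\zeta=\sigma\wedge(\nu+d)$, and work on the event $\{\nu\leq t<\zeta\}$. If $f_s\leq f_t$, then $m_t>(\beta_\nu-\alpha)q_\nu\geq(\beta_\nu-\alpha)q_t$, and \eqref{before} gives $a_t<\alpha+\beta_t-\beta_\nu$. Since $\beta_\nu\leq2\alpha$, we have $(1+\eps)T-\nu\geq1/(2\alpha^2)$. As $\alpha^2d\to0$, it follows from \eqref{scale} that
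$$\beta_t-\beta_\nu\leq2\alpha\big((1-2\alpha^2d)^{-1/2}-1\big)=o(\alpha).$$
So for large $d$ we have $a_t\leq\bar\alpha$ whenever $f_s\leq f_t$, and \eqref{haz} yields
$$P_t(\theta_s=t)\leq\bar\alpha1_{\{f_s\leq f_t\}}\leq\bar\alpha P_t(\theta_s\geq t).$$
Hence $(1-\bar\alpha)^{-t}P_t(\theta_s\geq t)$ is a submartingale between $\nu$ and $\zeta$. On $\{\nu<\sigma\}$ we get
$$P_\nu(\theta_s\geq\nu)\leq(1-\bar\alpha)^{-d}P_\nu(\theta_s\geq\zeta).$$
There, $\theta_s\geq\zeta$ implies that $\theta_s\geq s+d$ or $\theta_s\geq\sigma>s$. Multiply by $y_s1_{\{\nu_s<\sigma\}}$, take expectations and sum over $s$. Since $(1-\bar\alpha)^{-d}\sim d^{1-\eps}$, we obtain
$$\eta\leq(1-\bar\alpha)^{-d}(\ell+\E X)=O\big(d^{-\eps}(\log d)^2\big).$$
This proves \eqref{eta}.

\emph{Step 3: light claims are lost slowly.} On $\{t<\sigma\}$, let $\mu q_t$ be the sum of the $y_s$ over those $s<t$ that are light at $t$ and satisfy $f_s\leq f_t$. Then $\mu q_t\leq m_t$, so $a_t\leq\beta_t-\mu$ by \eqref{before}. By \eqref{haz},
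\begin{equation}\label{light}
\sum_{s\text{ light at }t}y_sP_t(\theta_s=t)\leq\mu(\beta_t-\mu)q_t\leq\phi(\beta_t)q_t.
\end{equation}
The last inequality is clear if $\beta_t>2\alpha$ or $\mu=0$. Otherwise, apply the definition of lightness to a light $s$ with the largest $f_s$. It gives $\mu\leq\beta_t-\alpha$, so $\lambda=\beta_t-\mu$ is admissible in the definition of $\phi(\beta_t)$.

\emph{Step 4: conclusion.} Let $N_t=\E_t\sum_sy_s1_{\{\theta_s\geq t\}}$. Then $N_0=1$, $N_t\geq q_t$ and $N_\sigma=q_\sigma+\E_\sigma X$. On $\{t<\sigma\}$, \eqref{light} gives
$$N_t-\E_tN_{t+1}=\sum_{s\leq t}y_sP_t(\theta_s=t)\leq\phi(\beta_t)N_t+R_t,$$
where
$$R_t=y_ta_t+\sum_{s\text{ heavy at }t}y_sP_t(\theta_s=t).$$
By \eqref{step}, $\beta_{t+1}(1-\phi(\beta_t))\geq\beta_t$. Therefore
$$\E_t[\beta_{t+1}N_{t+1}]\geq\beta_tN_t-\beta_TR_t\qquad\text{on }\{t<\sigma\}.$$
Since $a_t<\beta_T$ before $\sigma$, we have $\E\sum_{t<\sigma}R_t\leq\beta_T+\eta$. Summing over $t$ and using \eqref{X},
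$$\beta_0-\beta_T(\beta_T+\eta)\leq\E[\beta_\sigma N_\sigma]\leq z+\beta_T\delta.$$
The ratio $\beta_T/\beta_0$ is bounded by \eqref{beta}, and $\beta_T+\eta+\delta\to0$. Hence $z\geq(1-o(1))\beta_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t1}}]
The identity map belongs to $\bT^0$, so $b_{0,T}=1$. For $d=1$ combine Example \ref{ex1} with Lemma \ref{l1}, and for $d=2$ combine \eqref{up1} with Lemma \ref{l2}. For $d\geq3$ the upper bound holds because $\bT^d\subset\bT^2$. The lower bound holds because some constant time carries the maximum of $f$ with probability at least $1/(T+1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t2}}]
Part (i) is \eqref{up2} with $d=2$ together with Lemma \ref{l4}. Part (ii) is \eqref{up3} together with Lemma \ref{l5}.
\end{proof}

\section{Some insight into the remaining cases}
When $d=2$, the investor has only one unobserved earlier claim to worry about. When $d\geq3$ she has several, and a stop that covers a low claim may forfeit a higher one. For this reason we have not settled the following two questions.
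\begin{itemize}
\item For arbitrary filtrations and $d\geq3$, Theorem \ref{t1} shows that $b_{d,T}\to0$ as $T\to\infty$, but it only places the rate between $1/T$ and $1/\sqrt T$. We expect $1/\sqrt T$ to be the true order.
\item For diffuse filtrations and fixed $d$, we expect $b^*_{d,T}$ to converge, as $T\to\infty$, to the root $\gamma_d$ of $\gamma=(1-\gamma)^d$. The upper bound is \eqref{up2}. Lemmas \ref{l1} and \ref{l4} give the lower bound for $d\leq2$. Since $\gamma_d\sim(\log d)/d$, Theorem \ref{t2}(ii) gives it up to a factor that tends to $1$ as $d\to\infty$.
\end{itemize}

\end{document}
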